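# The Optimal Convergence Factor of Modulus-Based Sweep Methods for Block Implicit Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider implicit complementarity problems with a fixed system matrix having positive diagonal, an obstacle that is Lipschitz in given quadratic norms, and unknowns that are blocks of arbitrary size. A sweep evaluates the obstacle once and then each modulus once, in a fixed order. When all these problems are uniquely solvable, we determine the best worst-case convergence factor per sweep of any deterministic method. It is the feasibility threshold of $n$ explicit linear matrix inequalities, and a stationary two-step method achieves every larger factor. The lower bound uses a block size that grows with the number of sweeps. The upper bounds hold for every block size, including the usual scalar problem. We bound the factor for $H_+$-matrices and determine its order for symmetric positive definite matrices with obstacles contractive in the energy norm. For the five-point matrix with mesh size $h$ and a fixed contraction constant, the optimal number of sweeps has order $h^{-1/2}$, and a sparse method attains it. Methods that evaluate all moduli simultaneously need at least order $h^{-1}$ on block problems.

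*Mathematics Subject Classification.* 65F10, 65K15, 90C33, 90C60.

*Keywords.* Implicit complementarity problem; modulus-based method; optimal parameters; lower bound.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $m:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for $u$ with

$$u-m(u)\ge0,\qquad Au+q\ge0,\qquad (u-m(u))^T(Au+q)=0.\tag{1}$$

For $m=0$ this is the linear complementarity problem, for which Bai [1] introduced the modulus-based matrix splitting methods. Hong and Li [2] and Wang, Cao and Shi [3] extended them to (1). Cao and Wang [4] used two splittings, and Jia and Wang [5] added a second diagonal parameter matrix.

Each added parameter is meant to speed up convergence. The theory, however, gives sufficient conditions, and parameters are chosen by experiment or by minimizing an upper bound [6]. This leaves open how fast a modulus-based method can be for a given matrix, and which method is fastest.

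We answer both questions for methods that treat $m$ and the moduli as black boxes and evaluate them in a fixed order. The methods of [1–5] are of this kind. They apply without change when each unknown $u_i$ is a vector in $\mathbb R^d$ constrained by a cone, so we measure a method by its worst case over all $d$. Assuming that $A$ has positive diagonal and $m$ is Lipschitz in given quadratic norms, we prove the following.

1. Linear matrix inequalities in $n+1$ scalar weights define a number $\lambda_*\in[0,1]$. All block problems are uniquely solvable exactly when $\lambda_*<1$. In that case a stationary two-step method contracts by any prescribed factor $\lambda\in(\lambda_*,1)$ per sweep. No deterministic method can guarantee a relative error below $\lambda_*^{T+1}$ after $T$ sweeps. Symmetry of $A$ is not needed.
2. Let $A$ be symmetric positive definite and let $m$ have Lipschitz constant $l<1$ in the energy norm. Then $1-\lambda_*$ is within a factor $2$ of $\min\{1-l,\sqrt{\mu(1-l^2)}\}$. Here $\mu$ is the squared sine of the smallest energy angle between an initial segment of coordinates and its complement. Thus the order of the optimal rate is decided by a single two-block partition.
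3. For the five-point matrix and fixed $l<1$, the optimal number of sweeps has order $h^{-1/2}$. It is attained with one modulus SOR sweep and one linear back substitution per step. With any splittings and parameters, the methods of [1–5] need at least order $h^{-1}$ on block problems.

The lower bounds use $d$ of order $n^2T$. They do not restrict methods that exploit $d=1$, such as active-set methods or the near-linear-time algorithm of [7] for scalar Laplacian obstacle problems. Randomized methods and changing orders are also not covered.

The closest general results come from algorithm synthesis. Lessard and Seiler [8] bound the rates certifiable for linear time-invariant gradient methods. Bassett and Barkley [9] and Miller et al. [10] design methods with several resolvents by semidefinite programming. Park and Ryu [11] found the exact complexity for a single contraction. To my knowledge, an optimal factor for each matrix, with a lower bound against all deterministic sweep methods, is new. Our lower bound combines the resisting oracle of Nemirovsky and Yudin [12], alternating chains as in Woodworth and Srebro [13], and a duality argument of the kind used by Megretski and Treil [14].

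For linear systems, the order $h^{-1/2}$ of accelerated symmetric SOR is classical [15, 16]. Li, Sun and Toh [17] accelerate symmetric sweeps when only the first block has a nonsmooth term, and Chambolle and Pock [18] accelerate two-block descent. The sharp factor of unaccelerated block Gauss–Seidel is given in [19]. Our sparse method achieves the square root of the symmetric SOR condition bound with constraints on every unknown.

Section 2 collects notation and lemmas. Section 3 defines the class of methods and two new members of it. Section 4 proves the convergence theorems and the lower bound, and Section 5 treats the five-point matrix.

## 2. Preliminaries

Throughout, $n\ge2$ and $A=D-L-U$ has positive diagonal $D$, with $L$ and $U$ strictly lower and upper triangular. It is an $H_+$-matrix if $\langle A\rangle=D-|L|-|U|$ is a nonsingular $M$-matrix; see [20] for standard facts. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Frobenius norm, and $\succ,\succeq$ for the order of symmetric matrices.

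A symmetric matrix $G$ is identified with its quadratic form. For $x$ with several columns, $G(x)=\operatorname{tr}(x^TGx)$. If $G\succeq0$, we put $\langle x,y\rangle_G=\operatorname{tr}(x^TGy)$ and $\|x\|_G^2=G(x)$.

Fix $n\times n$ matrices $W\succ0$ and $V\succeq0$. A *block problem* consists of an integer $d\ge1$, closed convex cones $K_1,\dots,K_n\subset\mathbb R^d$, a matrix $q\in\mathbb R^{n\times d}$, and a map $m:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ with

$$\|m(u)-m(u')\|_W\le\|u-u'\|_V .\tag{2}$$

One seeks $u\in\mathbb R^{n\times d}$ such that the rows of $z=u-m(u)$ and $w=Au+q$ satisfy

$$z_i\in K_i,\qquad w_i\in K_i^*,\qquad \langle z_i,w_i\rangle=0\qquad(1\le i\le n),\tag{3}$$

where $K_i^*$ is the dual cone. Problem (1) is the case $d=1$, $K_i=\mathbb R_+$. The choice $V=l^2W$ says that $m$ is $l$-Lipschitz in $\|\cdot\|_W$, and $V=0$ says that the obstacle is constant.

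The $i$th *modulus* is $|x|_i=2\Pi_{K_i}x-x$, where $\Pi$ denotes Euclidean projection. An *orthant* is the cone generated by an orthonormal basis. It is self-dual, and its modulus takes absolute values of the coordinates in that basis.

**Lemma 2.1.** *The map $|\cdot|_i$ is nonexpansive. For any $s>0$, the $i$th condition in (3) is equivalent to $sz_i+w_i=|sz_i-w_i|_i$.*

*Proof.* Projections onto convex sets are firmly nonexpansive, which gives the first claim. The equation says that $sz_i=\Pi_{K_i}(sz_i-w_i)$, and this is (3) by Moreau's decomposition. □

The next lemma is an update of the type used in $H^\infty$ filtering [21].

**Lemma 2.2.** *Let $S-X^TX\succeq0$ and $S'=S-X^TX+Y^TY\succ0$. If $\|Ye+r\|\le\|Xe\|$, then $\|e+S'^{-1}Y^Tr\|_{S'}\le\|e\|_S$.*

*Proof.* Since $S'\succeq Y^TY$, we have $YS'^{-1}Y^T\preceq I$. Hence

$$\|e+S'^{-1}Y^Tr\|_{S'}^2\le\|e\|_{S'}^2+2\langle Ye,r\rangle+\|r\|^2=\|e\|_S^2-\|Xe\|^2+\|Ye+r\|^2.\qquad\square$$

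**Lemma 2.3.** *If no combination of symmetric matrices $F_0,\dots,F_n$ with positive coefficients is positive definite, there is a nonzero $Z\succeq0$ with $\operatorname{tr}(F_iZ)\le0$ for all $i$.*

*Proof.* Separate the convex cone of these combinations from the open cone of positive definite matrices. □

**Lemma 2.4.** *(i) Two orthogonal vectors lie in a common orthant.*

*(ii) Let $u$ and $\psi$ have $n$ rows, and let $\|\psi\|_W\le\|u\|_V$. There is a linear map $m$ with $m(u)=\psi$ and $\|m(x)\|_W\le\|x\|_V$ for all $x$.*

*Proof.* For (i), normalize those vectors that are nonzero and extend them to an orthonormal basis. For (ii), take $m(x)=\langle x,u\rangle_V\,\psi/\|u\|_V^2$, or $m=0$ if $\|u\|_V=0$. □

For $x\in\mathbb R^n$, let $x_{\le k}$ keep the first $k$ entries and set the others to zero, and let $x_{>k}=x-x_{\le k}$. For symmetric positive definite $A$, define

$$\gamma=\max_{1\le k<n}\max\{|\langle\varphi,\chi\rangle_A|:\ \varphi=\varphi_{\le k},\ \chi=\chi_{>k},\ \|\varphi\|_A=\|\chi\|_A=1\},\qquad\mu=1-\gamma^2 .$$

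**Lemma 2.5.** *The number $\mu$ is the largest constant with $\mu\|x_{\le k}\|_A^2\le\|x\|_A^2$ for all $x$ and all $1\le k<n$. The same holds with $x_{>k}$.*

*Proof.* For unit vectors, $\min_t\|\varphi+t\chi\|_A^2=1-\langle\varphi,\chi\rangle_A^2$. □

## 3. The two-step modulus-based sweep methods

The inner iteration of [5] uses positive diagonal matrices $\Omega_1,\Omega_2$. It alternates between two splittings $A\Omega_1=E-F$ in the half-step

$$(\Omega_2+E)x^+=Fx+(\Omega_2-A\Omega_1)|x|-Am(u)-q .\tag{4}$$

Its only nonlinear operations are evaluations of $m$ and of the moduli. We keep this feature and drop all other restrictions.

**Definition 3.1.** A *sweep method* is a deterministic procedure that is given $A,V,W,d$ and $q$. In each sweep it evaluates $m,|\cdot|_1,\dots,|\cdot|_n$, in this order, at one point each. Every evaluation point, and the output, may be an arbitrary function of the given data and all earlier answers. The method is *simultaneous* if the $n$ modulus arguments of a sweep are chosen before any of their values is seen.

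**Remark 3.2.** Answers may be ignored, so inner–outer iterations are included. So are variable parameters, extrapolation and exact linear solves. The methods of [1–5] are simultaneous, and each half-step (4) is one sweep. Zheng and Yin [22] introduced modulus-based methods that use new moduli within a sweep.

For $v=\binom u\psi\in\mathbb R^{2n}$, define vectors $a_i,b_i$ and forms $J_i$ by

$$a_i^Tv=u_i-\psi_i,\qquad b_i^Tv=(Au)_i,\qquad J_i(v)=(a_i^Tv)(b_i^Tv).$$

For $0<\lambda<1$ and positive weights $\omega=(\omega_0,\dots,\omega_n)$, put

$$\begin{aligned}
S_k(v)&=\omega_0\big(\|\psi\|_W^2-\|u\|_V^2\big)+\sum_{1\le i\le k}\omega_iJ_i(v)+\lambda^2\sum_{i>k}\omega_iJ_i(v),\qquad 0\le k\le n,\\
S_*(v)&=\omega_0\big(\lambda^2\|\psi\|_W^2-\|u\|_V^2\big)+\lambda^2\sum_{i=1}^n\omega_iJ_i(v).
\end{aligned}$$

**Definition 3.3.** The pair $(\lambda,\omega)$ is *admissible* if

$$S_*\succ0,\quad S_1\succ0,\quad\dots,\quad S_{n-1}\succ0.\tag{5}$$

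Let $\lambda_*=\lambda_*(A,V,W)$ be the infimum of $\lambda$ over admissible pairs, with $\lambda_*=1$ if there are none.

With $\theta_i=(1-\lambda^2)\omega_i$ we have

$$\lambda^2S_n=S_*+\theta_0\|u\|_V^2,\qquad S_0=S_*+\theta_0\|\psi\|_W^2,\qquad S_i=S_{i-1}+\theta_iJ_i .\tag{6}$$

So (5) implies $S_0,S_n\succ0$. All the forms are affine in $\lambda^2$ and equal $S_n$ at $\lambda=1$. It follows that the admissible values of $\lambda$ form the open interval $(\lambda_*,1)$, and that $\lambda_*<1$ exactly when $S_n\succ0$ for some $\omega$. Since (5) is linear in $\omega$, one can compute $\lambda_*$ by bisection and semidefinite programming.

**Method 3.4.** (The optimal two-step method)

*Step 1.* Choose an admissible pair $(\lambda,\omega)$ and compute

$$P_0=\theta_0S_0^{-1}\binom0W,\qquad s_i=\Big(\frac{b_i^TS_{i-1}^{-1}b_i}{a_i^TS_{i-1}^{-1}a_i}\Big)^{1/2},\qquad p_i=\frac{\theta_i}{4s_i}S_i^{-1}(s_ia_i+b_i).$$

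Choose any $v=\binom u\psi\in\mathbb R^{2n\times d}$.

*Step 2.* Perform one sweep:

(1) Set $v:=v+P_0(m(u)-\psi)$.

(2) For $i=1,\dots,n$, compute $z_i=a_i^Tv$ and $w_i=b_i^Tv+q_i$, and set

$$x_i=s_iz_i-w_i,\qquad v:=v+p_i\big(|x_i|_i-s_iz_i-w_i\big).$$

*Step 3.* Repeat Step 2 until the required accuracy is reached.

**Remark 3.5.** Eliminating the intermediate values of $v$ turns part (2) into two steps. The first solves a modulus equation $x=c+G|x|$ with a fixed strictly lower triangular matrix $G$. The second is a linear correction of $v$. After the setup, a sweep costs $O(n^2d)$ operations besides the evaluations.

For sparse symmetric positive definite $A$ there is a cheaper method. Let $M$ be lower triangular with $H=M+M^T-A\succ0$. Let $\Omega$ be the diagonal of $M$, and put

$$B=MH^{-1}M^T,\qquad\kappa=\rho(A^{-1}B).$$

For $M=D/\alpha-L$ with $0<\alpha<2$, the matrix $B$ is the symmetric SOR preconditioner.

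**Method 3.6.** (The sparse two-step method)

*Step 1.* Choose $u^{(0)}$ and a number $p$ of inner steps. Set $k:=0$.

*Step 2.* Set $\psi=m(u^{(k)})$ and $x^0=\zeta^0=u^{(k)}$. For $j=0,\dots,p-1$:

(1) Put $\tau_j=2/(j+2)$ and $y=(1-\tau_j)x^j+\tau_j\zeta^j$.

(2) By forward substitution, solve

$$(\Omega+M)\xi=(\Omega-M)|\xi|+M(y-\psi)-Ay-q,\tag{7}$$

and set $x^{j+1}=\psi+|\xi|+\xi$.

(3) By back substitution, solve $M^Tg=H(x^{j+1}-y)$, and set $\zeta^{j+1}=\zeta^j+g/\tau_j$.

*Step 3.* Set $u^{(k+1)}=x^p$ and $k:=k+1$, and return to Step 2.

Here $|\xi|$ has rows $|\xi_i|_i$. Since $\Omega-M$ is strictly lower triangular, each inner step is one sweep.

## 4. Convergence theorems

For a solution $u^*$ we write $v^*=\binom{u^*}{m(u^*)}$.

**Theorem 4.1.** *Let $(\lambda,\omega)$ be admissible. Then every block problem has a unique solution, and the iterate of Method 3.4 after $T$ sweeps satisfies*

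$$\|v^{(T)}-v^*\|_{S_n}\le\lambda^T\|v^{(0)}-v^*\|_{S_n}.$$

*Proof.* Define $X_0v=V^{1/2}u$ and $Y_0v=W^{1/2}\psi$. For $i\ge1$ put

$$X_i=\frac{(s_ia_i-b_i)^T}{2\sqrt{s_i}},\qquad Y_i=\frac{(s_ia_i+b_i)^T}{2\sqrt{s_i}},$$

so that $J_i=Y_i^TY_i-X_i^TX_i$. Define the residuals

$$r_0(v)=W^{1/2}(m(u)-\psi),\qquad r_i(v)=\frac{|s_iz_i-w_i|_i-s_iz_i-w_i}{2\sqrt{s_i}} .$$

By Lemma 2.1, $v$ corresponds to a solution exactly when all residuals vanish. By (2) and Lemma 2.1,

$$\|Y_i(v-v')+r_i(v)-r_i(v')\|\le\|X_i(v-v')\|\qquad(0\le i\le n).\tag{8}$$

Stack $\sqrt{\omega_i}X_i$, $\sqrt{\omega_i}Y_i$ and $\sqrt{\omega_i}r_i$ into $X$, $Y$ and $r$. Then $Y$ is square and $Y^TY-X^TX=S_n\succ0$. So $Y$ is invertible, and by (8) the map $v\mapsto v+Y^{-1}r(v)$ is a strict contraction in the norm $\|Yv\|$. This proves existence and uniqueness.

Next we show that $S_{i-1}-\theta_iX_i^TX_i\succeq0$ for $i\ge1$. Put $a=S_{i-1}^{-1/2}a_i$ and $b=S_{i-1}^{-1/2}b_i$, so that $s_i=\|b\|/\|a\|$. Then

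$$\theta_iX_iS_{i-1}^{-1}X_i^T=\frac{\theta_i}{4s_i}\|s_ia-b\|^2=\frac{\theta_i}2\big(\|a\|\|b\|-a^Tb\big).$$

The matrix $I+\frac{\theta_i}2(ab^T+ba^T)$ is congruent to $S_i\succ0$, and its smallest eigenvalue is $1-\frac{\theta_i}2(\|a\|\|b\|-a^Tb)$. The displayed quantity is therefore less than $1$, as required. For $i=0$, put $S_{-1}=\lambda^2S_n$. Then $S_{-1}-\theta_0X_0^TX_0=S_*\succ0$ by (6).

For each $i=0,\dots,n$, the $i$th update in a sweep is $v^+=v+\theta_iS_i^{-1}Y_i^Tr_i(v)$. Apply Lemma 2.2 with $\sqrt{\theta_i}X_i$, $\sqrt{\theta_i}Y_i$ and $\sqrt{\theta_i}r_i(v)$, using (6) and (8) with $v'=v^*$. This gives

$$\|v^+-v^*\|_{S_i}\le\|v-v^*\|_{S_{i-1}}.$$

These $n+1$ inequalities lead from $S_{-1}=\lambda^2S_n$ to $S_n$, which proves the bound. □

**Theorem 4.2.** *(i) If $\lambda_*=1$, some block problem has more than one solution.*

*(ii) Let $0<\lambda_*<1$, $T\ge1$ and $d\ge2n\big((n+1)(T+1)+1\big)$. For every sweep method there is a problem of block size $d$, with orthants $K_i$, affine $m$ and $u^*\ne0$, on which the output $\hat v$ after $T$ sweeps satisfies*

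$$\|\hat v-v^*\|_G\ge\lambda_*^{T+1}\|v^*\|_G\qquad\text{for every }G\succeq0.$$

*In particular, $\|\hat u-u^*\|\ge\lambda_*^{T+1}\|u^*\|$.*

*Proof.* We begin with (ii), and write $\lambda=\lambda_*$.

*A dual certificate.* This value of $\lambda$ is not admissible. Apply Lemma 2.3 to the coefficients of $\omega_0,\dots,\omega_n$ in $\operatorname{diag}(S_*,S_1,\dots,S_{n-1})$. Write the diagonal blocks of $Z$ as $Z_k=v^k(v^k)^T$, where $v^k=\binom{u^k}{\psi^k}\in\mathbb R^{2n\times2n}$ and $0\le k<n$. They are not all zero, and

$$\lambda^2\sum_{k<i}J_i(v^k)+\sum_{k\ge i}J_i(v^k)\le0\qquad(1\le i\le n),\tag{9}$$

$$\lambda^2\|\psi^0\|_W^2+\sum_{k\ge1}\|\psi^k\|_W^2\le\sum_{k\ge0}\|u^k\|_V^2.\tag{10}$$

Add $c_i\binom{e_i}0\binom{e_i}0^T$ to $Z_0$, where $e_i$ is the $i$th unit vector and $c_i\ge0$. This raises the $i$th expression in (9) by $\lambda^2c_iA_{ii}$, leaves the others unchanged, and preserves (10). So we may assume equality in (9) for all $i$. By (10), the $u^k$ are not all zero.

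Extend the sequence by $v^{k+n}=\lambda v^k$. For every $t\ge0$, (9) and (10) become

$$\sum_{k=tn+i}^{tn+i+n-1}J_i(v^k)=0,\qquad\sum_{k=tn+1}^{tn+n}\|\psi^k\|_W^2\le\sum_{k=tn}^{tn+n-1}\|u^k\|_V^2.\tag{11}$$

*The problem.* Divide the $d$ coordinates into *slots* $0,1,\dots,(T+1)n-1$ and $\infty$, each of size $2n$. At least $2n(T+1)$ *spare* coordinates remain. Let $v^*=\binom{u^*}{\psi^*}$ equal $v^k$ on slot $k$ and zero on the spare coordinates, where $v^\infty$ is chosen with

$$v^\infty(v^\infty)^T=\sum_{k\ge(T+1)n}v^k(v^k)^T.$$

In any quadratic form, slot $\infty$ thus contributes the whole tail of the sequence. In particular,

$$\|v^\infty\|_G=\lambda^{T+1}\|v^*\|_G.\tag{12}$$

Let $q_i=-(Au^*)_i$ on slots $0,\dots,i-1$, and $q_i=0$ elsewhere. For row $i$, group the slots into the windows

$$[0,i-1],\qquad[tn+i,\ tn+i+n-1]\quad(0\le t<T),\qquad[Tn+i,\infty].$$

On each window, $z_i^*=u_i^*-\psi_i^*$ is orthogonal to $w_i^*=(Au^*+q)_i$. Indeed, $w_i^*$ vanishes on the first window. The others follow from (11), summed over $t\ge T$ for the last one. By Lemma 2.4(i), each window has an orthant containing both restrictions. Let $K_i$ be the product of these orthants and the standard orthant of the spare coordinates.

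For $0\le t<T$, Lemma 2.4(ii) and (11) give a linear map $m_t$ that sends $u^*$ restricted to $[tn,tn+n-1]$ to $\psi^*$ restricted to $[tn+1,tn+n]$. Likewise we get $m_T$ from $[Tn,\infty]$ to $[Tn+1,\infty]$. Let $m$ be the sum of these maps and the constant $\psi^0$ placed in slot $0$. The input windows are disjoint, and so are the output windows, so (2) holds. Also $m(u^*)=\psi^*$. Hence $u^*$ solves this problem, and it is the only solution by Theorem 4.1.

Let $F_j$ denote the arrays supported on slots $0,\dots,j$ and the spare coordinates. Then $q\in F_{n-1}$, and for $1\le t\le T$,

$$m(F_{tn-1})\subset F_{tn},\qquad|F_{tn+i-1}|_i\subset F_{tn+i-1}.\tag{13}$$

*Hiding the last slot.* We assign the coordinates to an orthonormal basis of $\mathbb R^d$ while the method runs. First assign slots $0,\dots,n-1$, which fixes $q$. At each evaluation in sweep $t$, proceed as follows.

- Assign unused spare coordinates, by Gram–Schmidt, so that the rows of the argument lie in the span of the assigned vectors.
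- Assign slot $tn$ if $m$ is being evaluated, or slot $tn+i-1$ if $|\cdot|_i$ is, unless that slot is already assigned.

By (13), the answer involves only assigned vectors and does not depend on later assignments. After $T$ sweeps, apply the first rule to the $2n$ rows of $\hat v$. At most $2n(T+1)$ spare coordinates have been used, and slot $\infty$ is unassigned. Complete the assignment arbitrarily.

The resulting rotated problem gives exactly the answers that were supplied, so the method outputs $\hat v$ on it. Since $\hat v$ vanishes on slot $\infty$, (12) proves (ii).

For (i), no weights make $S_n$ positive definite. Lemma 2.3 and the same adjustment give $v=\binom u\psi\in\mathbb R^{2n\times2n}$ with $u\ne0$, $\|\psi\|_W\le\|u\|_V$ and $J_i(v)=0$ for all $i$. Take $q=0$, and take the orthants and $m$ from Lemma 2.4. Both $0$ and $u$ are solutions. □

Starting Method 3.4 at zero, we obtain the main result.

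**Corollary 4.3.** *All block problems with data $A,V,W$ are uniquely solvable if and only if $\lambda_*<1$. In that case, let $E_T$ be the infimum over sweep methods of the supremum of $\|\hat v-v^*\|/\|v^*\|$ after $T$ sweeps, taken over all block problems with $v^*\ne0$. Then*

$$E_T\ge\lambda_*^{T+1}\qquad\text{and}\qquad\lim_{T\to\infty}E_T^{1/T}=\lambda_* .$$

**Remark 4.4.** Write each $u_i$ in the orthonormal basis $Q_i$ that generates $K_i$. The hard problem then becomes an ordinary ICP (1) of order $nd$, with matrix $(A_{ij}Q_i^TQ_j)$. Its diagonal blocks are $A_{ii}I$, so its pointwise AOR splittings are those induced by the AOR splittings of $A$. The lower bound therefore applies to the usual modulus-based AOR methods on this ordinary ICP, with parameters constant on each block.

We now evaluate $\lambda_*$. For $V=0$, we may take $\omega_0$ arbitrarily large. By a Schur complement argument, (5) then reduces to its restriction to $\psi=0$:

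$$\sum_{i\le k}\omega_iu_i(Au)_i+\lambda^2\sum_{i>k}\omega_iu_i(Au)_i>0\qquad(u\ne0,\ 0\le k<n).\tag{14}$$

Equivalently,

$$\frac1{1-\lambda_*^2}=\inf_\omega\ \max_{0\le k<n}\ \max_{u\ne0}\ \frac{\sum_{i>k}\omega_iu_i(Au)_i}{\sum_i\omega_iu_i(Au)_i},\tag{15}$$

where the infimum is over positive weights that make the denominator positive definite.

**Theorem 4.5.** *Let $A$ be an $H_+$-matrix, and put $\rho_J=\rho(D^{-1}(|L|+|U|))$ and $\rho_{GS}=\rho((D-|L|)^{-1}|U|)$.*

*(i) For every $\tau\in(\rho_J,1)$ there are positive diagonal matrices $\Omega_1,\Omega_2$ with $\|I-\Omega_2^{-1}A\Omega_1\|_2\le\tau$. For any such matrices, if $W=\Omega_1^{-2}$, $V=l^2W$ and $l^2+\tau^2<1$, then $\lambda_*<1$.*

*(ii) If $V=0$, then*

$$\lambda_*\le\min\Big\{\rho_{GS},\ \frac{\rho_J}{1+\sqrt{1-\rho_J^2}}\Big\}.$$

*Proof.* (i) Let $C=D^{-1}(|L|+|U|)$, and choose $x,y>0$ with $Cx\le\tau x$ and $C^Ty\le\tau y$. Take $\Omega_1=\operatorname{diag}(\sqrt{x_i/y_i})$ and $\Omega_2=D\Omega_1$. The Schur test with the vector $(\sqrt{x_iy_i})$ gives the norm bound.

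Put $\bar u=\Omega_1^{-1}u$, $\bar\psi=\Omega_1^{-1}\psi$, $\bar w=\Omega_2^{-1}Au$ and $s=\sqrt{1-\tau^2}$. From $\|\bar u-\bar w\|\le\tau\|\bar u\|$ we get

$$2\bar u^T\bar w\ge s^2\|\bar u\|^2+\|\bar w\|^2\ge2s\|\bar u\|\|\bar w\|.\tag{16}$$

With $\omega_0=\frac12$ and $\omega_i=1/(\Omega_1\Omega_2)_{ii}$, it follows that

$$2S_n\ge(s^2-l^2)\|\bar u\|^2+\|\bar w-\bar\psi\|^2,$$

so $S_n\succ0$.

(ii) By (16),

$$2\sum_{i>k}\bar u_i\bar w_i\le\bar u^T\bar w+\|\bar u\|\|\bar w\|\le(1+1/s)\,\bar u^T\bar w.$$

So (15) gives $\lambda_*^2\le(1-s)/(1+s)$. Letting $\tau\downarrow\rho_J$ proves the second bound.

For $\lambda\in(\rho_{GS},1)$, the matrix $C_\lambda=\lambda(D-|L|)-|U|$ is a nonsingular $M$-matrix. Choose $x,y>0$ with $C_\lambda x>0$ and $C_\lambda^Ty>0$. For given $k$, put

$$x'=\lambda x_{\le k}+x_{>k},\qquad y'=y_{\le k}+\lambda y_{>k}.$$

The entry $(\langle A\rangle x')_i$ is at least $(C_\lambda x)_i$ for $i\le k$, and at least $(C_\lambda x)_i/\lambda$ for $i>k$. Thus $\langle A\rangle x'>0$, and in the same way $\langle A\rangle^Ty'>0$.

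Hence $\operatorname{diag}(y')A\operatorname{diag}(x')$ is strictly diagonally dominant by rows and by columns. So $\operatorname{diag}(y_i'/x_i')A$ has a positive definite symmetric part. This is (14) with $\omega_i=y_i/(\lambda x_i)$. □

**Remark 4.6.** The second bound in (ii) is of the type known for Peaceman–Rachford splitting [23]. The first reflects the ordering.

The hypothesis $|m(a)-m(b)|\le l|a-b|$ of [5] forces $m_i$ to depend on $u_i$ alone. If $l<1$, then $t-m_i(t)$ is strictly increasing and has a unique zero $\psi_i$. Problem (1) is then the problem with constant obstacle $\psi$, and (ii) applies once these $n$ scalar zeros are known.

**Theorem 4.7.** *Let $A$ be symmetric positive definite, $W=A$ and $V=l^2A$ with $0\le l<1$. Put $\sigma=\sqrt{\mu(1-l^2)}$. Then*

$$\max\Big\{l,\frac{1-\sigma}{1+\sigma}\Big\}\le\lambda_*\le\max\big\{l,\sqrt{1-\sigma}\big\}.$$

*In particular, $\frac12\min\{1-l,\sigma\}\le1-\lambda_*\le2\min\{1-l,\sigma\}$.*

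*Proof.* Take $\omega_0=\frac12$ and $\omega_i=1$ for $i\ge1$, and write $z=u-\psi$. Then

$$2S_n=\|z\|_A^2+(1-l^2)\|u\|_A^2,\qquad2S_*=\lambda^2\|z\|_A^2+(\lambda^2-l^2)\|u\|_A^2.$$

By Lemma 2.5, $\langle z_{>k},u\rangle_A\le\mu^{-1/2}\|z\|_A\|u\|_A\le S_n/\sigma$. Therefore

$$S_k=S_n-(1-\lambda^2)\langle z_{>k},u\rangle_A\ge\Big(1-\frac{1-\lambda^2}\sigma\Big)S_n .$$

This proves the upper bound.

For arbitrary weights, setting $\psi=u$ gives $S_*=\omega_0(\lambda^2-l^2)\|u\|_A^2$. So $\lambda_*\ge l$.

For the remaining bound, put $\beta=(\gamma+l)/(1+\gamma l)$. If $\beta=0$, then $\sigma=1$ and there is nothing to prove. Otherwise define $\lambda\in(0,1)$ by $2\sqrt\lambda/(1+\lambda)=\beta$. Then

$$\frac{1-\lambda}{1+\lambda}=\sqrt{1-\beta^2}=\frac\sigma{1+\gamma l}\le\sigma,$$

so it suffices to show that $\lambda$ is not admissible.

Choose $k,\varphi,\chi$ attaining $\gamma$, with $\langle\varphi,\chi\rangle_A=-\gamma$. By extremality, $(A\chi)_i=-\gamma(A\varphi)_i$ for $i\le k$, and $(A\varphi)_i=-\gamma(A\chi)_i$ for $i>k$. So every $u\in\operatorname{span}\{\varphi,\chi\}$ satisfies

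$$(Au)_i=\langle u,\varphi\rangle_A(A\varphi)_i\quad(i\le k),\qquad(Au)_i=\langle u,\chi\rangle_A(A\chi)_i\quad(i>k).\tag{17}$$

The vectors $e=\varphi+\sqrt\lambda\,\chi$ and $e'=\sqrt\lambda\,\varphi+\chi$ have equal $A$-norms, and the cosine of their angle is $(\beta-\gamma)/(1-\gamma\beta)=l$. Put

$$u=e-le',\qquad u'=e'-le,\qquad v=\binom u{-lu'},\qquad v'=\binom{u'}{-lu}.$$

The corresponding vectors $z$ and $z'$ are $(1-l^2)e$ and $(1-l^2)e'$.

Let $c=\langle u,\varphi\rangle_A$. Since $\langle u,e'\rangle_A=0$, we have $\langle u,\chi\rangle_A=-\sqrt\lambda\,c$. By symmetry, $\langle u',\chi\rangle_A=c$ and $\langle u',\varphi\rangle_A=-\sqrt\lambda\,c$. Now (17) gives

$$J_i(v')=-\lambda J_i(v)\quad(i\le k),\qquad J_i(v)=-\lambda J_i(v')\quad(i>k).$$

Since $\|u\|_A=\|u'\|_A$, for all weights we obtain

$$S_*(v)+\lambda S_k(v')=\omega_0(\lambda^2-1)\,l^2\|u\|_A^2\le0.$$

As $v\ne0$, condition (5) fails. □

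**Theorem 4.8.** *Let $A$ be symmetric positive definite, and let $m$ be $l$-Lipschitz in $\|\cdot\|_A$ with $l<1$. If $p+1\ge8\sqrt\kappa/(1-l)$, then for every block size and every initial point, Method 3.6 satisfies*

$$\|u^{(k+1)}-u^*\|_A\le\frac{1+l}2\,\|u^{(k)}-u^*\|_A .$$

*Proof.* Fix $\psi$ and put $f(x)=\frac12\|x\|_A^2+\langle q,x\rangle$. Call $x$ feasible if $x_i-\psi_i\in K_i$ for all $i$. Let $\bar x$ be the feasible minimizer of $f$, that is, the solution for the constant obstacle $\psi$.

Consider one inner step, and put $\Delta=x^{j+1}-y$ and $w=\Omega(|\xi|-\xi)$. Equation (7) says that $w=M\Delta+Ay+q$. The rows of $w$ lie in the dual cones and are orthogonal to those of $x^{j+1}-\psi$. Hence $\langle w,x^{j+1}-x\rangle\le0$ for every feasible $x$. Also $Bg=M\Delta$ and $\|g\|_B=\|\Delta\|_H$. For feasible $x$, therefore,

$$\begin{aligned}
f(x^{j+1})-f(x)&\le\langle Ay+q,\ x^{j+1}-x\rangle+\tfrac12\|\Delta\|_A^2\\
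&\le\langle M\Delta,\ x-y\rangle-\langle M\Delta,\Delta\rangle+\tfrac12\|\Delta\|_A^2\\
&=\langle g,x-y\rangle_B-\tfrac12\|g\|_B^2 .
\end{aligned}\tag{18}$$

This is the inequality satisfied by a projected gradient step in the metric $B$, although no projection in that metric was computed. We can now use the acceleration argument of Nesterov [24] and Beck and Teboulle [25].

Put $\delta_j=f(x^j)-f(\bar x)$, and take $x=(1-\tau_j)x^j+\tau_j\bar x$. This point is feasible, also for $j=0$ because $\tau_0=1$. Since $x-y=\tau_j(\bar x-\zeta^j)$, convexity and (18) give

$$\frac{\delta_{j+1}}{\tau_j^2}+\tfrac12\|\zeta^{j+1}-\bar x\|_B^2\le\frac{1-\tau_j}{\tau_j^2}\,\delta_j+\tfrac12\|\zeta^j-\bar x\|_B^2.$$

For $j\ge1$ we have $(1-\tau_j)/\tau_j^2\le1/\tau_{j-1}^2$ and $\delta_j\ge\frac12\|x^j-\bar x\|_A^2$. Summing yields

$$\|x^p-\bar x\|_A\le\frac2{p+1}\|u^{(k)}-\bar x\|_B\le\frac{1-l}4\|u^{(k)}-\bar x\|_A.$$

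Complementarity gives $\langle\bar x-u^*,\ (\bar x-\psi)-(u^*-m(u^*))\rangle_A\le0$. Hence

$$\|\bar x-u^*\|_A\le\|\psi-m(u^*)\|_A\le l\|u^{(k)}-u^*\|_A.$$

By the triangle inequality, the error is multiplied by at most $l+(1-l)(1+l)/4\le(1+l)/2$. □

## 5. Results for the model problem

In place of numerical experiments, we evaluate the bounds for the matrix of Example 5.1 in [5].

**Example 5.1.** Let $A=4I-L-L^T$ be the five-point matrix of an $N\times N$ grid, with $N\ge4$, $n=N^2$ and $h=1/(N+1)$. Its smallest eigenvalue is $8\sin^2(\pi h/2)$, and $\rho(L+L^T)=4\cos\pi h$. Let $W=A$ and $V=l^2A$ with $0\le l<1$.

**Theorem 5.2.** *In Example 5.1 the following hold.*

*(i) In the lexicographic ordering, $\mu\ge h$. The SOR matrix $M=D/\alpha-L$ with $\alpha=2/(1+2\sin(\pi h/2))$ has $\kappa\le1/h$.*

*(ii) In every ordering, $\mu\le4\pi^2/(N-2)$.*

*(iii) In the red–black ordering, $\lambda_*\ge(1-\sin\pi h)/(1+\sin\pi h)$, with equality if $l=0$.*

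*Proof.* (i) Put $R=2I-L$ and $\delta=4\sin(\pi h/2)\ge4h$. Then $A=R+R^T$ and $\delta^2I\preceq2A$. We have $R=(I-E_1)+(I-E_2)$, where $E_1,E_2$ are the two grid shifts. Every matrix $E$ with $\|E\|_2\le1$ satisfies $(I-E)^T(I-E)\preceq2I-E-E^T$. Hence $R^TR\preceq2A$, and likewise $RR^T\preceq2A$.

Since $R$ is lower triangular,

$$\|x_{\le k}\|_A^2=2x_{\le k}^TRx\le2\|x\|\,\|Rx\|\le\frac4\delta\|x\|_A^2 .$$

So $\mu\ge h$. Next, $M=\delta I+R$ and $H=2\delta I$, which gives

$$B=\frac{\delta^2I+\delta A+RR^T}{2\delta}\preceq\Big(\frac12+\frac2\delta\Big)A\preceq\frac1hA.$$

(ii) The grid function $x_{ij}=\sin(\pi ih)\sin(\pi jh)$ has $\|x\|_A^2\le\pi^2/2$. It is at least $\frac12$ on the central square $ih,jh\in[\frac14,\frac34]$, whose side has $N'\ge N/2$ points.

Let $k+1$ be the first position in the ordering at which a full row or column of this square is completed, say a row. The first $k$ points contain $N'-1$ points of that row and no full column. So $N'-1$ columns each contain an edge with exactly one end among the first $k$ points. Therefore $\|x_{\le k}\|_A^2\ge(N'-1)/4\ge(N-2)/8$, and Lemma 2.5 applies.

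(iii) The partition into the two colours gives $\gamma\ge\cos\pi h$. So $\sigma\le\sin\pi h$, and Theorem 4.7 gives the lower bound.

For $l=0$, take $\omega_i=1$ on the first colour and $\omega_i=1/\lambda$ on the second. In each form (14), the coefficients of adjacent points then have ratio $\lambda^{\pm1}$. After diagonal scaling, the form becomes

$$4I-\tfrac12(\lambda^{1/2}+\lambda^{-1/2})(L+L^T).$$

This is positive definite when $\lambda>(1-\sin\pi h)/(1+\sin\pi h)$. □

For $l=0$, part (iii) recovers Young's optimal SOR factor [15], here as the optimum over all sweep methods in the red–black ordering. A simultaneous method is a sweep method in every ordering, so this lower bound applies to it however the grid is numbered.

By (i), (ii) and Theorem 4.7, in the lexicographic ordering $1-\lambda_*$ has the exact order

$$\min\big\{1-l,\ \sqrt{h(1-l)}\big\},$$

and no fixed ordering improves this order. Table 1 summarizes the consequences of Theorems 4.2 and 4.8.

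**Table 1.** Worst-case number of sweeps over block problems for relative error $\varepsilon\le\frac12$, with $l<1$ fixed and $h$ small. The constants $c,C>0$ depend only on $l$.

| Method | Sweeps |
|---|---|
| Any simultaneous method, including those of [1–5] with any parameters | at least $c\,h^{-1}\log(1/\varepsilon)$ |
| Any sweep method in any fixed ordering | at least $c\,h^{-1/2}\log(1/\varepsilon)$ |
| Method 3.6 in the lexicographic ordering | at most $C\,h^{-1/2}\log(1/\varepsilon)$ |

The last row holds in particular for the scalar problem (1), where each sweep takes $O(n)$ operations besides the evaluation of $m$.
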